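# Distribution-Free Set Stability: The Minimax Price of Localization and the Role of Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The set stability of a predictor is the variance, over calibration samples, of its average prediction-set size. Known bounds rely on parametric or density assumptions and do not say how much instability localization causes. We answer this question in the distribution-free setting. Consider predictors with finite-sample coverage $1-\alpha$ on each of a family of overlapping groups and with nearly optimal expected size. With $n$ labeled and $m$ unlabeled observations, their minimax set stability, in the worst case over subfamilies, has order $1/(\alpha n)+s/(n+m)$. Here $s$ is a covering constant of Besicovitch type. Neither the number of groups nor their effective sample sizes enter the rate, and unlabeled data can pay the entire price of localization. As $m/n\to\infty$, the exact minimax variance for continuous labels is $(1+o(1))(1-\alpha)/(\alpha n)$ for every family of groups.

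## 1 Introduction

Conformal prediction turns a fitted model into prediction sets whose coverage does not depend on the model being correct (Vovk et al., 2005). Let $\mathcal L_n=\{(X_i,Y_i)\}_{i=1}^n$ be calibration data drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$, and let $(X_{n+1},Y_{n+1})\sim P$ be an independent test point. Informative sets cannot guarantee coverage at every covariate value (Lei and Wasserman, 2014; Barber et al., 2021). The standard finite-sample form of **localization** therefore fixes a family $\mathcal G$ of neighborhoods or subpopulations and requires

$$\mathbb P\big(Y_{n+1}\in\widehat C(X_{n+1})\mid X_{n+1}\in G\big)\ge 1-\alpha\qquad\text{for all }G\in\mathcal G\text{ with }P_X(G)>0. \tag{1}$$

Coverage and expected size are both averages over calibration samples, although a user sees only one sample. Min, Peng and Zou (2026) accordingly introduced **set stability**. If $\mathcal D$ denotes the data used to build $\widehat C$, it is

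$$\operatorname{Var}\big(L(\widehat C)\big),\qquad L(\widehat C)=\mathbb E\{|\widehat C(X_{n+1})|\mid\mathcal D\}.$$

They argue that localization amplifies this variance through small effective sample sizes. Their method, StCP, reduces it using a source model and an unlabeled sample $\mathcal U_m=\{\widetilde X_j\}_{j=1}^m$ from $P_X$. Their variance bound assumes a smooth parametric score model with densities bounded below, and coverage is approximate. The bound contains no explicit measure of localization and has no matching lower bound.

This leaves three questions. Can stability, like coverage, be guaranteed for every distribution? Does localization necessarily harm it? How much of the harm can unlabeled data repair?

The answers depend on one combinatorial quantity. The **Besicovitch number** $s(\mathcal G)$ is the largest number of groups that share a point while none is contained in the union of the others. We show that the minimax set stability of valid and efficient predictors has order

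$$\frac1{\alpha n}+\frac{s(\mathcal G)}{n+m}, \tag{2}$$

in the sense made precise in Theorem 4.7. The contributions are the following.

(i) We construct Bagged Transductive Prediction (BTP). For every distribution and all sample sizes, it satisfies (1), an oracle inequality for size, and $\operatorname{Var}(L)\le 8/(\alpha n)+63s(\mathcal G)/m$.

(ii) We prove that both terms of (2) are necessary. The first remains when $P_X$ is known. The second remains when a source task reveals $P_{Y\mid X}$ exactly.

(iii) We find the exact constant when unlabeled data are plentiful. It is the same for every $\mathcal G$ as for marginal coverage alone.

### 1.1 Related Works

**Stability of prediction sets:** Besides Min et al. (2026), the closest work is Wang et al. (2026). They reduce the asymptotic variance of the average size using moment restrictions or unlabeled data. Their limit theory assumes a positive score density at the quantile, and their coverage holds up to $O(n^{-1/2})$. Bashari et al. (2026) use synthetic data in exchange for a relaxed error level. Papamichalis et al. (2026) study exact agreement of two calibrations sharing a seed, with lower bounds for scalar thresholds. We know of no earlier minimax result for set stability over all distributions.

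**Localized coverage and efficiency:** Kernel localization is developed by Guan (2023) and Hore and Barber (2025), and overlapping groups by Jung et al. (2023) and Gibbs et al. (2025). Kiyani et al. (2024) minimize size under group constraints by Lagrangian duality. We use the one-sided version of their problem, with a complexity penalty in the spirit of Scott and Nowak (2006). Matching a target size on unlabeled data appears in Denis and Hebiri (2017).

**Bagging:** Soloff et al. (2024) prove that bagging gives assumption-free leave-one-out stability, and Lam and Qian (2018) bag optimal values of stochastic programs. We need a variance bound of order $1/n$. It uses random weights as in Rubin (1981), but with a different weight distribution.

**Analytic tools:** The step from a packing condition to an $L^2$ bound is the classical Carleson embedding argument; see Hänninen (2018) for general sets. Aldaz (2021) relates Besicovitch constants to measure-free maximal inequalities. Our envelope argument is from Milgrom and Segal (2002). The lower bounds use the information-inequality approach to bias–variance trade-offs (Low, 1995; Derumigny and Schmidt-Hieber, 2023).

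## 2 Formulation and Motivation

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces and let $0<\alpha<1/2$. Size is measured by a probability measure $\nu$ on $\mathcal Y$ that is not a point mass. Examples are normalized counting measure and normalized length on a bounded interval. If the label space has total size $D$, all variances below are multiplied by $D^2$.

A *family* $\mathcal G$ consists of $K<\infty$ measurable subsets of $\mathcal X$. All families and subfamilies contain $\mathcal X$, so marginal coverage is always required. We identify $G$ with $G\times\mathcal Y$, write $s=s(\mathcal G)$, and write $Q(f)=\int f\,dQ$. The samples $\mathcal L_n$ and $\mathcal U_m$ are independent. As in Min et al. (2026), source data and pre-trained models are held fixed.

A *predictor* maps $\mathcal D=(\mathcal L_n,\mathcal U_m,\text{an independent seed})$ measurably to an exclusion probability $\widehat\psi:\mathcal X\times\mathcal Y\to[0,1]$. It returns

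$$\widehat C(x)=\{y:\widehat\psi(x,y)\le U\},$$

where $U$ is uniform on $(0,1)$ and is drawn with each test point. Nonrandomized sets correspond to $\widehat\psi\in\{0,1\}$. With $\nu\psi(x)=\int\psi(x,y)\,\nu(dy)$, we have $L(\widehat C)=1-P_X(\nu\widehat\psi)$. The predictor is *valid* if (1) holds for every $P$.

The constant set $\mathcal Y$ is valid and perfectly stable, so we also need a benchmark for size. A *dictionary* $\mathcal H$ is a finite collection of measurable exclusion regions $H\subseteq\mathcal X\times\mathcal Y$ that includes $\varnothing$. For a probability vector $\rho$ on $\mathcal H$, put $\psi_\rho=\sum_H\rho_H\mathbb I_H$. Call $\psi$ *feasible for $P$* if $P(\psi\mathbb I_G)\le\alpha P_X(G)$ for all $G\in\mathcal G$, and define

$$L^*_{\mathcal H}(P)=\min\{1-P_X(\nu\psi_\rho):\psi_\rho\text{ is feasible for }P\}.$$

Let $L^*(P)$ be the corresponding infimum over all measurable $\psi:\mathcal X\times\mathcal Y\to[0,1]$. A predictor is *$\varepsilon$-efficient for $\mathcal H$* if $\mathbb E L(\widehat C)\le L^*_{\mathcal H}(P)+\varepsilon$ for every $P$.

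Improving the estimate of a single score quantile cannot give distribution-free stability.

**Proposition 2.1.** *Let $1/2\le\nu(B)<1$ and $S(x,y)=\mathbb I(y\in B)$. Consider any rule $\widehat C(x)=\{y:S(x,y)\le\widehat q(\mathcal D)\}$ whose marginal coverage is always at least $1/2$. Suppose it returns $\mathcal Y$ with probability at most $1/2$ whenever $Y\notin B$ almost surely. Then $\sup_P\operatorname{Var}(L(\widehat C))\ge1/16$, whatever $n$ and $m$ are.*

This includes split conformal prediction with $n+1\ge1/\alpha$. It also includes any threshold confined between two empirical quantiles, as in the data-driven version of StCP. Existing variance bounds exclude the example through their density assumptions.

Localization adds a second difficulty. Suppose $s$ groups share a region of probability about $1/s$. Covering that region completely is cheap, and it relaxes all $s$ constraints at once. The optimal size is then very sensitive to the probability of the shared region. That probability is a feature of $P_X$, so estimating it needs no labels.

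## 3 Methodology

BTP averages randomly weighted linear programs and then aligns the size of the resulting set on held-out covariates.

We take the dictionary to be *closed*, meaning that $H\setminus G\in\mathcal H$ for all $H\in\mathcal H$ and $G\in\mathcal G$. Closing a dictionary multiplies its cardinality by at most $2^K$. For an example, take a source-trained score $S$ and the regions $\{S(x,y)>q(x)\}$. Let $q$ range over all functions of the group memberships with values in a finite grid containing $\infty$. This dictionary is closed, and BTP then returns sublevel sets of $S$.

The weights are i.i.d. copies of a variable $W$ with mean one and a positive density $f_W$ on $(0,\infty)$, such that

$$\kappa=\mathbb EW^2<\infty,\qquad c_W=\int_0^\infty\frac{\mathbb P(W>w)^2}{w f_W(w)}\,dw<\infty .$$

The *default weights* are $W=R^2/2$ with $R$ standard exponential, for which $\kappa=6$ and $c_W=2$. The exponential weights of the Bayesian bootstrap have $c_W=\infty$.

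Let $n\ge1$, $m\ge2$, $m_0=\lfloor m/2\rfloor$ and $N=|\mathcal H|$. For a tuning parameter $\eta\in(0,1/4]$, set

$$\beta=(1-2\eta)\alpha,\qquad \tau=\frac{\kappa\log(N/\eta)}{2\eta n},\qquad \Delta=\Big(\frac{8\kappa\log N}{m_0}\Big)^{1/2}.$$

For $w\in[0,\infty)^{n+m_0}$, define the weighted measures

$$\widehat P_w=\frac1n\sum_{i=1}^n w_i\delta_{(X_i,Y_i)},\qquad \widetilde P_w=\frac1{m_0}\sum_{j=1}^{m_0}w_{n+j}\delta_{\widetilde X_j}.$$

The penalized error of $H$ on $G$ is $e_G(H)=\widehat P_w(H\cap G)+\tau\,\mathbb I(H\cap G\neq\varnothing)$. With $e_G(\rho)=\sum_H\rho_He_G(H)$, we solve

$$V(w)=\max_\rho\Big\{\widetilde P_w(\nu\psi_\rho):\ e_G(\rho)\le\beta\widetilde P_w(G)\ \text{ for all }G\in\mathcal G\Big\}. \tag{3}$$

The point mass at $\varnothing$ satisfies the constraints. Let $\rho(w)$ be the lexicographically first maximizer, and let $\mathbb E_W$ denote expectation over the weight vector alone.

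> **Algorithm 1: Bagged Transductive Prediction (BTP)**
>
> **Input:** $\mathcal L_n$, $\mathcal U_m$, groups $\mathcal G$, closed dictionary $\mathcal H$, level $\alpha$, parameter $\eta$.
>
> 1. Compute $\bar\psi=\mathbb E_W\psi_{\rho(W)}$ and $\bar V=\mathbb E_WV(W)$ from (3).
> 2. Set the target excluded volume $T=(\bar V-\Delta)_+$.
> 3. On the held-out covariates, compute $\widehat g=m_0^{-1}\sum_{j=m_0+1}^{2m_0}\nu\bar\psi(\widetilde X_j)$.
> 4. Set $\widehat\psi=(T/\widehat g)\,\bar\psi$ if $\widehat g>T$, and $\widehat\psi=\bar\psi$ otherwise.
>
> **Return:** $\widehat C_{\rm BT}(x)=\{y:\widehat\psi(x,y)\le U\}$.

Step 4 only enlarges sets, so it preserves coverage. It ties the true average size to $\bar V$, which will be stable even when the maximizer in (3) is not.

## 4 Theoretical Analysis

We begin with coverage. No lower bound on the group probabilities is needed.

**Theorem 4.1.** *$\widehat C_{\rm BT}$ satisfies (1) for every $P$.*

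Stability rests on two lemmas. The first converts a bound on influence functions into a finite-sample variance bound, with no remainder and no convexity assumption.

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_\ell$ be independent. Let $F(\xi,w)$ be measurable and Lipschitz in $w\in[0,\infty)^\ell$, uniformly in $\xi$. Suppose $F$ does not depend on $\xi_i$ when $w_i=0$. Put $\bar F=\mathbb E_WF(\xi,W)$, and define $\bar F_i$ likewise with $W_i$ replaced by $0$. Then, for any constants $a_i$ and every $\xi$,*

$$(\bar F-\bar F_i-a_i)^2\le c_W\,\mathbb E_W\big[W_i(\partial_{w_i}F-a_i)^2\big]. \tag{4}$$

*Consequently, $\operatorname{Var}(\bar F)\le c_W\sum_i\mathbb E[W_i(\partial_{w_i}F-a_i)^2]$.*

The derivatives of $V$ are expressed through the dual variables $\lambda_G\ge0$ of (3). Its Lagrangian is

$$\Phi_w(\rho,\lambda)=\widetilde P_w(\nu\psi_\rho)+\sum_G\lambda_G\{\beta\widetilde P_w(G)-e_G(\rho)\}.$$

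Write $\lambda(x)=\sum_G\lambda_G\mathbb I_G(x)$. The second lemma shows that optimal dual variables obey a Carleson packing condition.

**Lemma 4.3.** *For all data and weights, $\Phi_w$ has a saddle point with $\max_G\lambda_G\le1/\beta$. Every saddle point $(\rho,\lambda)$ satisfies:*

*(a) $\sum_{G\subseteq\Omega}\beta\lambda_G\widetilde P_w(G)\le\widetilde P_w(\Omega)$ for every union $\Omega$ of groups;*

*(b) $\widehat P_w(\lambda^2\psi_\rho)\le\widetilde P_w(\lambda)\le\widetilde P_w(\mathcal X)/\beta$;*

*(c) $\widetilde P_w(\beta^2\lambda^2)\le4s\,\widetilde P_w(\mathcal X)$.*

Part (b) controls the labeled observations and does not involve $\mathcal G$: where $\lambda(x)$ is large, the optimal set almost never misses. Part (c) controls the unlabeled observations.

**Theorem 4.4.** *For every $P$,*

$$\sqrt{\operatorname{Var}(L(\widehat C_{\rm BT}))}\le\Big[\frac{c_W\min(1,\,1-\beta+2K\tau)}{\beta n}+\frac{c_W(4s+1)}{m_0}\Big]^{1/2}+\frac1{\sqrt{2m_0}}. \tag{5}$$

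*With the default weights,*

$$\operatorname{Var}(L(\widehat C_{\rm BT}))\le v:=\frac8{\alpha n}+\frac{63s}m ,$$

*and $\mathbb P\big(|L(\widehat C_{\rm BT})-\mathbb EL(\widehat C_{\rm BT})|>Cu\sqrt v\big)\le2e^{-u}$ for all $u>0$, where $C$ is a universal constant.*

The number of groups and the size of the dictionary are absent from $v$. They affect the expected size instead.

**Theorem 4.5.** *For every $P$,*

$$\mathbb EL(\widehat C_{\rm BT})\le L^*_{\mathcal H}(P)+2\eta+\frac{K\tau}\alpha+\Big\{\kappa K\Big(\frac1{\alpha n}+\frac4{m_0}\Big)\Big\}^{1/2}+\Delta+\frac1{\sqrt{2m_0}}. \tag{6}$$

With the default weights and $\eta=\min\{1/4,\sqrt{K\log(4Nn)/(\alpha n)}\}$, the excess size is

$$O\Big(\sqrt{K\log(4Nn)/(\alpha n)}+\sqrt{(K+\log N)/m}\Big).$$

We next show that no method has a better order of stability, even if it competes with only one candidate set. Call $\mathcal G$ *irredundant* if each $G\ne\mathcal X$ contains a point lying in no other group except $\mathcal X$.

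**Theorem 4.6.** *Let $\alpha\le1/10$. Every $\mathcal G$ has a subfamily $\mathcal G'$ and a dictionary $\{\varnothing,H\}$ with the following property. For all $n\ge1$ and $m\ge0$, every predictor that is valid and $(1/32)$-efficient with respect to them satisfies*

$$\sup_P\operatorname{Var}(L(\widehat C))\ge\max\Big\{\frac1{24\,\alpha n},\ \frac{s(\mathcal G)}{2100\,(n+m)}\Big\}.$$

*If $\mathcal G$ is irredundant, one may take $\mathcal G'=\mathcal G$.*

To combine the two directions, define

$$\mathcal V_{n,m}(\mathcal G)=\sup_{\mathcal G'\subseteq\mathcal G,\ |\mathcal H|\le M}\ \ \inf_{\widehat C}\ \sup_P\ \operatorname{Var}(L(\widehat C)).$$

The infimum is over predictors that are valid and $\varepsilon$-efficient with respect to $\mathcal G'$ and $\mathcal H$.

**Theorem 4.7 (minimax set stability).** *There is a universal constant $C$ such that the following holds. Let $\alpha\le1/10$, $0<\varepsilon\le1/32$, $M\ge2$ and $n\ge CK\{K+\log(M/\varepsilon)\}/(\alpha\varepsilon^2)$. Then, for every $m\ge0$,*

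$$\frac1{2200}\Big(\frac1{\alpha n}+\frac{s(\mathcal G)}{n+m}\Big)\le\mathcal V_{n,m}(\mathcal G)\le126\Big(\frac1{\alpha n}+\frac{s(\mathcal G)}{n+m}\Big).$$

*For irredundant $\mathcal G$, the same bounds hold with $\mathcal G'$ fixed at $\mathcal G$.*

**Remark 4.8.** Without unlabeled data, localization multiplies the minimax variance by a factor of order $1+\alpha s$. The factor is bounded exactly when $n+m\gtrsim\alpha sn$. The distributions that force the term $1/(\alpha n)$ share one covariate law, so unlabeled data cannot remove it. Those that force $s/(n+m)$, when this term dominates, share one conditional law $P_{Y\mid X}$, so a perfect source model cannot remove it.

Finally, we identify the constant. Call a sequence of predictors *consistent* if $\limsup_n\mathbb EL(\widehat C_n)\le L^*(P)$ for every $P$.

**Theorem 4.9.** *Let $\nu$ be nonatomic, fix any family $\mathcal G$, and let $m/n\to\infty$. Every valid and consistent sequence satisfies*

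$$\liminf_{n\to\infty}\ n\sup_P\operatorname{Var}(L(\widehat C_n))\ge\frac{1-\alpha}\alpha .$$

*There is a valid and consistent sequence of BTP predictors for which $n\sup_P\operatorname{Var}(L(\widehat C_n))\to(1-\alpha)/\alpha$.*

## 5 Examples

The table gives the Besicovitch number of common localization schemes, each with $\mathcal X$ added. The entries are verified in Appendix A.2.

| Groups | $s(\mathcal G)$ |
|---|---|
| Bins of any width, or all nodes of a tree | $1$ |
| Intervals on the line | at most $2$ |
| All nodes of a forest of $b$ trees | at most $b$ |
| Attribute groups $\{x:x_j=1\}$ in $\{0,1\}^d$ | $d$ |
| Balls of radius $h$ in $\mathbb R^d$ with centers more than $h$ apart | their maximal overlap, at most $3^d$ |

In the first two rows, arbitrarily fine localization costs nothing in the order of set stability, even with $m=0$. Small effective sample sizes are therefore not an obstacle in themselves. The last two families are irredundant, so (2) is the minimax rate for the family itself.

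## 6 Conclusion

Set stability can be guaranteed for every distribution, together with finite-sample localized coverage and an oracle inequality for size. The price of localization is the Besicovitch number, and it can be paid with unlabeled data.

These results concern the worst case over distributions. They leave room for methods such as StCP to do better when a source model is accurate. BTP uses i.i.d. sampling rather than exchangeability alone, and its coverage guarantee is one-sided. Its linear program may have exponentially many columns in $K$. We do not claim that the excess size in (6) is optimal, or that the constants are useful at very small $n$.

## References

- Aldaz, J. M. (2021). Kissing numbers and the centered maximal operator. *J. Geom. Anal.* 31.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.
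- Bashari, M., Lee, Y., Lotan, R. M., Dobriban, E. and Romano, Y. (2026). General synthetic-powered inference. *ICML*. arXiv:2509.20345.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Denis, C. and Hebiri, M. (2017). Confidence sets with expected sizes for multiclass classification. *JMLR* 18.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110.
- Hänninen, T. S. (2018). Equivalence of sparse and Carleson coefficients for general sets. *Ark. Mat.* 56.
- Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *JRSS B* 87.
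- Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2023). Batch multivalid conformal prediction. *ICLR*.
- Kiyani, S., Pappas, G. and Hassani, H. (2024). Length optimization in conformal prediction. *NeurIPS*.
- Lam, H. and Qian, H. (2018). Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B* 76.
- Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.
- Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70.
- Min, Y., Peng, L. and Zou, C. (2026). Stable localized conformal prediction via transduction. arXiv:2605.01452.
- Papamichalis, M., Ruane, R. and Papamichalis, T. (2026). Replicable conformal prediction. arXiv:2608.23638.
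- Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.
- Scott, C. and Nowak, R. (2006). Learning minimum volume sets. *JMLR* 7.
- Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, G., Peng, L., Liu, L. and Zou, C. (2026). Moment-calibrated conformal prediction with side information. arXiv:2610.15268.

## A Details and Verifications

### A.1 Weight distributions

Let $W=R^2/\mathbb ER^2$, where $R>0$ has hazard rate $h_R$. The substitution $w=r^2/\mathbb ER^2$ gives

$$c_W=4\,\mathbb E\{h_R(R)^{-2}\}/\mathbb ER^2 .$$

For standard exponential $R$, this is $2$, and $\kappa=\mathbb ER^4/4=6$.

Now take $h_R(r)=2/\{1+\min(r,A)\}$ with $A>0$. The tail of $R$ is exponential, so $\kappa<\infty$. Moreover,

$$c_W\le\frac{\mathbb E(1+R)^2}{\mathbb ER^2}\le\{1+(\mathbb ER^2)^{-1/2}\}^2,\qquad \mathbb ER^2\ge\int_0^A\frac{2r}{(1+r)^2}\,dr .$$

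Hence $\limsup_{A\to\infty}c_W\le1$.

### A.2 Besicovitch numbers

Two nodes of a tree that share a point are nested. This gives the first row of the table, and the third follows by the pigeonhole principle. Among three intervals with a common point, one reaching furthest left and one reaching furthest right cover all three.

The attribute groups share the all-ones vector, and the $j$th unit vector lies only in the $j$th group.

In the last row, each center lies in only one ball. If several balls contain $x$, the balls of radius $h/2$ about their centers are disjoint and lie within distance $3h/2$ of $x$. Comparing volumes gives the bound $3^d$.

### A.3 Monte Carlo averaging and test-point randomization

Step 1 may use $n_{\rm mc}$ independent weight vectors in place of $\mathbb E_W$. The proof of Theorem 4.1 is unchanged. Both $V(W)$ and the maximum defining $\Xi$ in Appendix B.6 lie in $[0,\widetilde P_W(\mathcal X)]$, and $\mathbb E\widetilde P_W(\mathcal X)^2\le\kappa$. So $\bar V$ and $\Xi$ keep their means, and their variances grow by at most $\kappa/n_{\rm mc}$. The right sides of (5) and (6) therefore grow by at most $2\sqrt{\kappa/n_{\rm mc}}$.

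One may also draw $U$ once for each cell $A$ of a finite partition of $\mathcal X$ and count these draws as part of $\mathcal D$. The deployed set is then a fixed function of $x$. Coverage and expected size are unchanged. By conditional independence across cells, the variance grows by at most $\frac14\sum_AP_X(A)^2$.

## B Additional Lemmas and Proofs

### B.1 Preliminary Lemmas

We use the following results from Boucheron et al. (2013, Chapters 2, 3 and 6). Here $F$ is a square-integrable function of independent variables, and $F_i$ does not depend on the $i$th variable.

- **(F1)** Efron–Stein: $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **(F2)** If changing the $i$th variable changes $F$ by at most $c_i$, then $\operatorname{Var}F\le\frac14\sum_ic_i^2$ and $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-2t^2/\sum_ic_i^2)$.
- **(F3)** If $F_i\le F$ and $\sum_i(F-F_i)^2\le v_0$ everywhere, then $\mathbb P(|F-\mathbb EF|>u\sqrt{v_0})\le2\exp\{-u^2/(2+2u/3)\}$. This combines their Theorems 6.7 and 6.9, applied to $F/\sqrt{v_0}$.
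- **(F4)** For independent random signs $\sigma_j$ and $N$ fixed vectors $z$, $\mathbb E\max_z\sum_j\sigma_jz_j\le\sqrt{2\log N}\,\max_z\|z\|_2$.

Let $\lambda(w)$ be the lexicographically first dual solution of (3) in $[0,1/\beta]^K$, which exists by Lemma 4.3. Then $(\rho(w),\lambda(w))$ is a saddle point. Both selections are semialgebraic functions of the coefficients of (3), and hence measurable.

**Lemma B.1.** *$V$ is Lipschitz in $w$, uniformly in the data. Write $\lambda=\lambda(w)$ and $\psi=\psi_{\rho(w)}$. Almost everywhere on each coordinate line,*

$$\partial_{w_i}V=-\frac{\lambda(X_i)\psi(X_i,Y_i)}n\quad(i\le n),\qquad \partial_{w_{n+j}}V=\frac{\nu\psi(\widetilde X_j)+\beta\lambda(\widetilde X_j)}{m_0}.$$

*Proof.* Vary one weight $t$. Then $\Phi_t=\Phi_0+tD$, where $D(\rho,\lambda)$ is the corresponding expression above. It is continuous and bounded by $1+K/\beta$. The saddle inequalities give

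$$(t'-t)D(\rho_t,\lambda_{t'})\le V(t')-V(t)\le(t'-t)D(\rho_{t'},\lambda_t).$$

Thus $V$ is Lipschitz. The set $\{(t,\rho_t,\lambda_t):t\ge0\}$ is a subset of a Euclidean space, so it has at most countably many isolated points. For almost every $t$, therefore, $V$ is differentiable at $t$ and $(\rho_{t'},\lambda_{t'})\to(\rho_t,\lambda_t)$ along some sequence $t'\to t$ with $t'\neq t$. Along that sequence the difference quotients tend to $D(\rho_t,\lambda_t)$. ∎

**Lemma B.2.** *Consider laws of $\mathcal D$ indexed by $t\in[t_0,t_1]\subset[0,1]$, with a sufficient statistic $J\sim\mathrm{Bin}(\ell,t)$. Let $g_t(\mathcal D)\in[0,1]$ be affine in $t$, with slope at most $a$ in absolute value. If $\operatorname{Var}_t(g_t)\le\sigma^2$ for all $t$, then*

$$|\mathbb E_{t_1}g_{t_1}-\mathbb E_{t_0}g_{t_0}|\le a(t_1-t_0)+\sigma\sqrt\ell\int_{t_0}^{t_1}\frac{dt}{\sqrt{t(1-t)}} .$$

*Proof.* Conditioning on $J$ shows that $\mathbb E_tg_t$ is a polynomial in $t$. For $0<t<1$, its derivative is $\mathbb E_t\partial_tg_t+\operatorname{Cov}_t(g_t,J)/\{t(1-t)\}$. Apply Cauchy–Schwarz and integrate. ∎

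For a set $B\subset\mathcal Y$ with $b=\nu(B)\in[1/2,1)$, define

$$Q_\theta=\theta\,\nu(\cdot\mid B)+(1-\theta)\,\nu(\cdot\mid B^c).$$

Such a set exists because $\nu$ is not a point mass. Comparing densities gives

$$\nu\le(b/\theta)\,Q_\theta\qquad(0<\theta\le b). \tag{7}$$

### B.2 Proof of Proposition 2.1

Fix $x$. Under $P=\delta_x\times Q_\theta$, the probability $\pi(\theta)=\mathbb P(\widehat q\ge1)$ is a polynomial in $\theta$. The assumptions give $\pi(0)\le1/2\le\pi(1)$, so $\pi(\theta)=1/2$ for some $\theta$. For that $\theta$, we have $L=1$ with probability $1/2$ and $L\le1-b$ otherwise. Hence $\operatorname{Var}L\ge b^2/4\ge1/16$. ∎

### B.3 Proof of Theorem 4.1

Fix $G$ and put $\theta=2\eta/\kappa$. For any event $A$, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$\mathbb E\exp\{-\theta W_1\mathbb I_A(X_1,Y_1)\}\le\exp\{-\theta(1-\eta)P(A)\}.$$

Let $\zeta=\max_H\{(1-\eta)P(H\cap G)-\widehat P_W(H\cap G)\}$. Markov's inequality and a union bound give $\mathbb P(\zeta>u)\le Ne^{-\theta nu}$. Since $\theta n\tau=\log(N/\eta)>1$, integration yields

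$$\mathbb E(\zeta-\tau)_+\le\frac{\eta}{\theta n}\le\eta\tau .$$

Define $R_G=\{1+(\zeta-\tau)_+/\tau\}/(1-\eta)$, so that $\mathbb ER_G\le(1+\eta)/(1-\eta)$. If $H\cap G\ne\varnothing$, then

$$(1-\eta)P(H\cap G)\le\widehat P_W(H\cap G)+\zeta\le e_G(H)\max(1,\zeta/\tau).$$

Thus $P(H\cap G)\le R_Ge_G(H)$, and this also holds when $H\cap G=\varnothing$. The constraint in (3) now gives $P(\psi_{\rho(W)}\mathbb I_G)\le\beta R_G\widetilde P_W(G)$.

The variable $R_G$ depends only on the labeled data and their weights, so it is independent of $\widetilde P_W(G)$. Because $\widehat\psi\le\bar\psi$,

$$\mathbb P\big(Y_{n+1}\notin\widehat C_{\rm BT}(X_{n+1}),\,X_{n+1}\in G\big)\le\beta\,\frac{1+\eta}{1-\eta}\,P_X(G)\le\alpha P_X(G).\qquad∎$$

### B.4 Proof of Lemma 4.2

Fix $\xi$ and all weights except the $i$th, and call the resulting function $\phi(w)$. Since $\int_0^\infty\mathbb P(W>w)\,dw=1$,

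$$\mathbb E\phi(W)-\phi(0)-a_i=\int_0^\infty\mathbb P(W>w)\{\phi'(w)-a_i\}\,dw .$$

By Cauchy–Schwarz, the square of the right side is at most $c_W\int_0^\infty w\{\phi'(w)-a_i\}^2f_W(w)\,dw$. Averaging over the other weights and applying Jensen's inequality proves (4). The variance bound follows from (F1), since $\bar F_i+a_i$ does not depend on $\xi_i$. ∎

### B.5 Proof of Lemma 4.3

We drop the subscript $w$. For a union $\Omega$ of groups, let $\rho^\Omega$ be the image of $\rho$ under $H\mapsto H\setminus\Omega$. It is a probability vector on $\mathcal H$ because $\mathcal H$ is closed.

**Step 1 (parts (a) and (b)).** At a saddle point, $\Phi(\rho^\Omega,\lambda)\le\Phi(\rho,\lambda)$. This says that

$$\sum_G\lambda_G\{e_G(\rho)-e_G(\rho^\Omega)\}\le\widetilde P(\mathbb I_\Omega\,\nu\psi_\rho)\le\widetilde P(\Omega). \tag{8}$$

Each difference in braces is at least $\widehat P(\psi_\rho\mathbb I_{G\cap\Omega})\ge0$. If $G\subseteq\Omega$, the difference equals $e_G(\rho)$, and complementary slackness gives $\lambda_Ge_G(\rho)=\beta\lambda_G\widetilde P(G)$. This proves (a).

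The same lower bound on the differences shows that $\widehat P(\lambda\psi_\rho\mathbb I_\Omega)\le\widetilde P(\Omega)$. Take $\Omega=G$, multiply by $\lambda_G$ and sum over $G$. This gives the first inequality in (b). The second is (a) with $\Omega=\mathcal X$.

**Step 2 (part (c)).** Put $\mu(x)=\beta\lambda(x)$. For groups with $\widetilde P(G)>0$, let $a_G=\widetilde P(\mu\mathbb I_G)/\widetilde P(G)$. For $u>0$, let $\Omega_u$ be the union of those with $a_G>u$. By (a),

$$\widetilde P(\mu^2)=\int_0^\infty\sum_{G:\,a_G>u}\beta\lambda_G\widetilde P(G)\,du\le\int_0^\infty\widetilde P(\Omega_u)\,du .$$

Among the groups with $a_G>u$, choose a minimal collection whose union is $\Omega_u$. No member is covered by the others, so each point lies in at most $s$ members. Each member satisfies $u^2\widetilde P(G)\le\widetilde P(\mu^2\mathbb I_G)$ by Jensen's inequality. Hence $\widetilde P(\Omega_u)\le s\widetilde P(\mu^2)/u^2$, and

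$$\widetilde P(\mu^2)\le\int_0^\infty\min\Big\{\widetilde P(\mathcal X),\frac{s\widetilde P(\mu^2)}{u^2}\Big\}du=2\{s\,\widetilde P(\mathcal X)\,\widetilde P(\mu^2)\}^{1/2}.$$

This proves (c).

**Step 3 (bounded dual variables).** Let $\Omega_0$ be the union of the groups with $\widetilde P(G)=0$. Delete their constraints from (3), and take primal and dual solutions $(\rho,\lambda)$ of the reduced program. The vector $\rho^{\Omega_0}$ has the same objective value as $\rho$ and satisfies all the original constraints. Together with $\lambda$ extended by zeros, it is therefore a saddle point of the full program. For each remaining group, (a) with $\Omega=G$ gives $\beta\lambda_G\le1$. ∎

### B.6 Proof of Theorem 4.4

**Step 1 (variance of $\bar V$).** An observation with zero weight does not enter (3), so Lemma 4.2 applies to $V$. Use the constants $-a/n$ for labeled points, where $a\in\{0,1\}$, and $1/m_0$ for unlabeled points. By Lemma B.1,

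$$\operatorname{Var}\bar V\le\frac{c_W}n\,\mathbb E\widehat P_W\{(\lambda\psi-a)^2\}+\frac{c_W}{m_0}\,\mathbb E\widetilde P_W\{(\beta\lambda+\nu\psi-1)^2\}.$$

Both weighted measures have expected total mass one. Since $(\beta\lambda+\nu\psi-1)^2\le\beta^2\lambda^2+1$, Lemma 4.3(c) bounds the second expectation by $4s+1$. For $a=0$, Lemma 4.3(b) and $\psi^2\le\psi$ bound the first by $1/\beta$.

For $a=1$, complementary slackness and $\lambda_G\le1/\beta$ give

$$\widehat P_W(\lambda\psi)\ge\sum_G\lambda_G\{e_G(\rho)-\tau\}\ge\beta\widetilde P_W(\lambda)-K\tau/\beta .$$

By Lemma 4.3(b) and $\beta<1/2$, the first expectation is then at most

$$(1-2\beta)\,\mathbb E\widetilde P_W(\lambda)+\frac{2K\tau}\beta+1\le\frac{1-\beta+2K\tau}\beta .$$

So $\operatorname{Var}\bar V$ is at most the bracket in (5). The same holds for $\operatorname{Var}T$, because $T$ is a 1-Lipschitz function of $\bar V$.

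**Step 2 (alignment error).** Let $g=P_X(\nu\bar\psi)$ and $L=L(\widehat C_{\rm BT})$. If $\widehat g>T$, then $1-L-T=(T/\widehat g)(g-\widehat g)$. Otherwise $1-L-T=g-T$, which lies between $-(T-g)_+$ and $g-\widehat g$. In both cases,

$$|1-L-T|\le\max\{|g-\widehat g|,\ (T-g)_+\}.$$

The held-out covariates are independent of $\bar\psi$, so $\mathbb E(g-\widehat g)^2\le1/(4m_0)$. Next,

$$\bar V-g\le\Xi:=\mathbb E_W\max_H(\widetilde P_W-P_X)(\nu\mathbb I_H).$$

Symmetrization and (F4) give

$$\mathbb E\Xi\le\frac{2\sqrt{2\log N}}{m_0}\,\mathbb E\Big(\sum_{j=1}^{m_0}W_{n+j}^2\Big)^{1/2}\le\Delta .$$

Since $g\ge0$, it follows that $(T-g)_+\le(\Xi-\Delta)_+\le|\Xi-\mathbb E\Xi|$. Changing one covariate changes $\Xi$ by at most $1/m_0$, so $\operatorname{Var}\Xi\le1/(4m_0)$ by (F2). Therefore

$$\mathbb E(1-L-T)^2\le\frac1{2m_0}. \tag{9}$$

The triangle inequality for standard deviations proves (5). For the default weights, use $c_W=2$, $\beta\ge\alpha/2$, $m_0\ge m/3$ and $s\ge1$ to obtain

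$$\operatorname{Var}L\le\frac4{\beta n}+\frac{16s+5}{m_0}\le v .$$

**Step 3 (tails).** Let $\|Z\|_{\exp}=\inf\{t>0:\mathbb Ee^{|Z|/t}\le2\}$. By Lemma B.1, $\bar V_i\ge\bar V$ for labeled indices and $\bar V_i\le\bar V$ for unlabeled indices. Inequality (4) with $a_i=0$ and Lemma 4.3 give, for all data,

$$\sum_{i\le n}(\bar V-\bar V_i)^2\le\frac{c_W}{\beta n},\qquad\sum_{i>n}(\bar V-\bar V_i)^2\le\frac{c_W(8s+2)}{m_0}.$$

Apply (F3) to $-\bar V$ conditionally on $\mathcal U_m$. Apply it also to $\mathbb E(\bar V\mid\mathcal U_m)$, which inherits the second bound by Jensen's inequality. Together these give $\|\bar V-\mathbb E\bar V\|_{\exp}=O(\sqrt v)$.

By (F2), both $g-\widehat g$ and $\Xi-\mathbb E\Xi$ have norm $O(m_0^{-1/2})$. Step 2 then shows that $L$ is within $O(\sqrt v)$ of the constant $1-(\mathbb E\bar V-\Delta)_+$ in this norm. Hence $\|L-\mathbb EL\|_{\exp}=O(\sqrt v)$, with a universal constant. Markov's inequality completes the proof. ∎

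### B.7 Proof of Theorem 4.5

Let $\rho^*$ attain $L^*_{\mathcal H}(P)$, and write $\psi^*=\psi_{\rho^*}$. Put $\rho^\circ=(1-2\eta)\rho^*+2\eta\,\delta_\varnothing$ and $\xi_G=\widehat P_W(\psi^*\mathbb I_G)/\alpha-\widetilde P_W(G)$. Since $\beta\lambda_G\le1$,

$$V(W)\ge\Phi_W(\rho^\circ,\lambda)\ge(1-2\eta)\widetilde P_W(\nu\psi^*)-\frac{K\tau}\alpha-\sum_G\beta\lambda_G\xi_G .$$

For $\gamma\in(0,1]$, Lemma 4.3(a) with $\Omega=\mathcal X$ gives

$$\sum_G\beta\lambda_G\xi_G\le\gamma\widetilde P_W(\mathcal X)+\sum_G\{\xi_G-\gamma\widetilde P_W(G)\}_+ .$$

Let $v_1=\kappa\{1/(\alpha n)+4/m_0\}$. By feasibility of $\psi^*$, the variable $\xi_G-\gamma\widetilde P_W(G)$ has mean at most $-\gamma P_X(G)$ and variance at most $v_1P_X(G)$. It vanishes almost surely if $P_X(G)=0$. Otherwise the inequality $(z-a)_+\le z^2/(4a)$, valid for $a>0$, bounds its expected positive part by $v_1/(4\gamma)$.

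We may assume $Kv_1\le4$, since (6) is trivial otherwise. Choosing $\gamma=\sqrt{Kv_1}/2$ gives

$$\mathbb E\bar V\ge1-L^*_{\mathcal H}(P)-2\eta-K\tau/\alpha-\sqrt{Kv_1}.$$

Finally, (9) gives $\mathbb E(1-L)\ge\mathbb E\bar V-\Delta-(2m_0)^{-1/2}$. ∎

### B.8 Proof of Theorem 4.6

If $s\le100$, take $\mathcal G'=\mathcal G$, any point $x_1$, and $H=\{x_1\}\times B$.

If $s>100$, choose groups $G_1,\dots,G_s$ with a common point $x_0$ and points $x_i\in G_i\setminus\bigcup_{j\ne i}G_j$. Set

$$r=s-1,\qquad\mathcal G'=\{\mathcal X,G_1,\dots,G_s\},\qquad H=\{x_1,\dots,x_r\}\times B .$$

When $\mathcal G$ is irredundant, choose each $x_i$ with $i\ge1$ outside all groups except $G_i$ and $\mathcal X$, and take $\mathcal G'=\mathcal G$ instead.

Write $g=1-L(\widehat C)$, $\sigma^2=\sup_P\operatorname{Var}g$ and $\varepsilon=1/32$.

**Step 1 (varying the labels).** Consider $P=\delta_{x_1}\times Q_\theta$ for $\theta\in[\alpha,\alpha+h]$, where $\alpha+h\le1/2$. At $\theta=\alpha$, the function $\mathbb I_H$ is feasible, so efficiency gives $\mathbb Eg\ge b-\varepsilon$. At $\theta=\alpha+h$, marginal validity and (7) give $\mathbb Eg\le b\alpha/(\alpha+h)$.

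The number of labels in $B$ is sufficient and has law $\mathrm{Bin}(n,\theta)$. Lemma B.2 with $a=0$ yields

$$\sigma\sqrt n\,\frac h{\sqrt{\alpha(1-\alpha)}}\ge\frac{bh}{\alpha+h}-\varepsilon. \tag{10}$$

Taking $h=\alpha$ gives $\sigma^2\ge(7/32)^2(1-\alpha)/(\alpha n)\ge1/(24\alpha n)$. For $s\le100$, this also exceeds $s/\{2100(n+m)\}$, which completes that case.

**Step 2 (varying the covariates).** Let $s>100$. Fix the conditional law of $Y$ to be $Q_{2\alpha}$ at $x_1,\dots,x_r$, and $\nu$ at $x_0$ and $x_s$. Let the covariate law be

$$P_{X,t}=t\,\delta_{x_0}+(1-t)\Big(\frac1{2r}\sum_{i=1}^r\delta_{x_i}+\frac12\,\delta_{x_s}\Big),\qquad0\le t\le t_1:=\frac1{2r+1}.$$

At $t=t_1$, each of $x_0,\dots,x_r$ has mass $t_1$. Thus $P(H\cap G_i)=2\alpha t_1=\alpha P_X(G_i)$ for $i\le r$, and $P(H)=2\alpha rt_1\le\alpha$. All other groups of $\mathcal G'$ are disjoint from $H$. So $\mathbb I_H$ is feasible, and efficiency gives $\mathbb Eg\ge brt_1-\varepsilon$.

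At $t=0$, conditioning on $G_i$ is the same as conditioning on $X=x_i$. Validity and (7) give $\mathbb E\,\nu\widehat\psi(x_i)\le b/2$ for $i\le r$, and $\mathbb E\,\nu\widehat\psi(x_s)\le\alpha$. Hence $\mathbb Eg\le b/4+\alpha/2$.

The number of labeled and unlabeled covariates equal to $x_0$ is sufficient and has law $\mathrm{Bin}(n+m,t)$. The function $g_t=P_{X,t}(\nu\widehat\psi)$ is affine in $t$ with slope in $[-1,1]$. The integral in Lemma B.2 is at most $2\sqrt{t_1/(1-t_1)}=\sqrt{2/r}$. Since $r\ge100$,

$$\sigma\sqrt{\frac{2(n+m)}r}\ge b\Big(rt_1-\frac14\Big)-\frac\alpha2-t_1-\varepsilon\ge\frac12\Big(\frac{100}{201}-\frac14\Big)-\frac1{20}-\frac1{201}-\frac1{32}>\frac1{32}.$$

Therefore $\sigma^2\ge r/\{2048(n+m)\}\ge s/\{2100(n+m)\}$. ∎

### B.9 Proof of Theorem 4.7

The lower bound follows from Theorem 4.6, because $24+2100\le2200$.

For the upper bound, fix $\mathcal G'$ and $\mathcal H$. Remove the labels of $\lceil n/2\rceil$ calibration points and add these points to the unlabeled sample. The new sample sizes satisfy $n'\ge n/3$ and $m'\ge(n+m)/2$. Run BTP for $\mathcal G'$ with the default weights, $\eta=\varepsilon/4$, and the closure of $\mathcal H$, which has $N\le2^KM$ elements.

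Theorem 4.1 gives validity. In (6), we have $2\eta=\varepsilon/2$ and $K\tau/\alpha\le12K\log(4N/\varepsilon)/(\varepsilon\alpha n')$. For a sufficiently large universal $C$, this last quantity and each of the three remaining error terms are at most $\varepsilon/8$. Closing the dictionary can only lower the benchmark, so the predictor is $\varepsilon$-efficient for $\mathcal H$.

Since $s(\mathcal G')\le s(\mathcal G)$, Theorem 4.4 bounds the variance by $24/(\alpha n)+126s(\mathcal G)/(n+m)$. ∎

### B.10 Proof of Theorem 4.9

**Lower bound.** The derivation of (10) works for every family and every $\alpha<1/2$. It uses efficiency only at $\delta_{x_1}\times Q_\alpha$. For a consistent sequence it therefore holds with $\varepsilon=o(1)$, and

$$\liminf_n\sqrt n\,\sigma_n\ge\frac{b\sqrt{\alpha(1-\alpha)}}{\alpha+h}.$$

Since $\nu$ is nonatomic, we may let $b\uparrow1$ and $h\downarrow0$.

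**Attainment.** Choose increasing finite algebras $\mathcal H_j$ that contain the groups and generate the product $\sigma$-field on $\mathcal X\times\mathcal Y$. Each is a closed dictionary. Its mixtures are exactly the $\mathcal H_j$-measurable functions with values in $[0,1]$.

Let $\psi$ be feasible for $P$. By martingale convergence, there are such mixtures $\psi_j$ converging to $\psi$ in $L^1(P+P_X\otimes\nu)$. For each $\gamma\in(0,1)$, the function $(1-\gamma)\psi_j$ is feasible for large $j$. This holds because there are finitely many groups, and null groups impose no constraint. Hence $L^*_{\mathcal H_j}(P)\to L^*(P)$ for every $P$.

Use the weights of Appendix A.1 with parameter $A_n$, the dictionary $\mathcal H_{j_n}$, and $\eta_n=\min(1/4,n^{-1/4})$. Let $A_n$ and $j_n$ tend to infinity slowly enough that $\kappa\le n^{1/4}$ and $N\le n$ for large $n$. Then $\limsup c_W\le1$, $\beta\to\alpha$ and $K\tau\to0$.

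The sequence is valid by Theorem 4.1. All error terms in (6) vanish, so it is consistent. Since $m/n\to\infty$, inequality (5) gives $\limsup_nn\sup_P\operatorname{Var}L\le(1-\alpha)/\alpha$. ∎
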